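\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{zproof}{\begin{proof}}{\hfill$\Box$\end{proof}}
\newcommand{\infest}{\mathbin{|\kern -.47em\sim}}
\newcommand{\Mem}{\mathit{Mem}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nod}{\mathcal{N}}
\newcommand{\Edg}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\HT}{\mathbf{HT}}

\begin{document}
\title{Uniform Interpolation in Equilibrium Logic and Answer Set Programming: the Case of a Single Atom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In classical logic and in the logic of here-and-there, one atom can be eliminated from a formula at linear cost. We ask whether this holds for the non-monotonic uniform interpolants of {\em equilibrium logic}. It does for disjunctive programs. Once the rule $a\lor\neg a$ is admitted, we obtain two lower bounds, free of complexity assumptions, for eliminating $a$ while preserving the answer sets. Every method that commutes with renamings of atoms needs output of exponential size. Every method whose output has bounded depth and stays correct when facts are added needs superpolynomial size. Both bounds extend to strict hierarchies in the number of auxiliary atoms. They also yield a first-order encoding from which, over finite domains, a single propositional atom cannot be forgotten at all.
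\end{abstract}

\section{Introduction}
A uniform interpolant of a theory says what the theory has to say about part of its vocabulary, and mentions nothing else. In Answer Set Programming (ASP) such interpolants are computed under the name of \emph{forgetting}, in order to remove auxiliary atoms or to hide the inside of a module. Gabbay, Pearce and Valverde~\cite{GPV10} established interpolation for equilibrium logic, the logical foundation of ASP. For disjunctive programs and simple queries they also built uniform interpolants, by forgetting one atom at a time, and they asked what happens if negation is allowed in the heads of rules. Uniform interpolants are now known to exist in that case too~\cite{WWZ13}. Here we ask what a single step of the process costs.

For monotonic logics the answer is short. Write $\alpha[\varphi]$ for the result of substituting $\varphi$ for the atom $a$ in $\alpha$, and let $V$ be the set of the other atoms. Classically, $a$ is eliminated by Boole's formula $\alpha[\bot]\lor\alpha[\top]$. In the logic $\HT$ of here-and-there one more disjunct suffices (cf.~\cite{BV99}):
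\begin{equation}\label{eq:boole}
\alpha[\bot]\lor\alpha[\top]\lor\alpha[\theta],\qquad\text{where }\ \theta=\bigwedge_{p\in V}(p\lor\neg p).
\end{equation}
This formula has linearly many distinct subformulas, its depth exceeds that of $\alpha$ by a constant, and it treats all atoms of $V$ alike. It also remains correct when facts over $V$ are added. Does the non-monotonic inference relation $\infest$ of equilibrium logic admit any construction with these features?

The obstacle is easy to describe. A classical model $T$ fails to be an answer set when some $\langle H,T\rangle$ with $H\subsetneq T$ is a model. To show that neither $T$ nor $T\cup\{a\}$ is an answer set may take two unrelated witnesses $H$. After $a$ is gone, a single subset of $T$ has to do the work of both. The usual arguments from complexity classes do not decide whether this is possible, since recognising answer sets is in coNP both before and after one atom is deleted.

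\subsection{Scope of the paper}
We call a uniform interpolant \emph{exact} if it has the same consequences over $V$ as the original theory, and we measure its \emph{size} by the number of its distinct subformulas. Interpolants may be arbitrary formulas, not only programs.

Section~\ref{sec:disj} gives a counterpart of (\ref{eq:boole}), with all the features listed, for disjunctive programs. The remaining sections show that there is none once the rule $a\lor\neg a$ is allowed.
\begin{itemize}
\item There are programs of length $O(n)$ for which every exact interpolant that omits $a$ and respects the symmetries of the program has size at least $2^{n/4}$, even if it uses aggregates (Theorem~\ref{th:sym}). If two atoms are omitted, the bound for symmetric interpolants holds for ordinary disjunctive programs and without exactness, that is, for the notion of \cite{GPV10} with arbitrary queries (Theorem~\ref{th:weak}).
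\item With no symmetry assumption, there is no polynomial bound for interpolants of any fixed depth that remain exact when facts are added (Theorem~\ref{th:depth}).
\item In both settings the bound persists if we remove $j$ atoms and let the interpolant use $j-1$ auxiliary atoms of its own.
\item There is a first-order sentence from which a propositional atom cannot be forgotten over finite domains, either with arbitrary built-in predicates or with cardinality aggregates (Corollary~\ref{cor:fo}).
\end{itemize}
Each lower bound thus restricts the interpolant in some way. As we note in Section~\ref{sec:ui}, a superpolynomial bound with no restriction would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

\section{Logical Preliminaries}

Formulas are built from atoms by implication and by conjunctions $\bigwedge\Phi$ and disjunctions $\bigvee\Phi$ of finite \emph{sets} of formulas. We put $\bot=\bigvee\emptyset$, $\top=\bigwedge\emptyset$ and $\neg\varphi=\varphi\to\bot$, and identify a finite theory with its conjunction. The set of atoms of $\varphi$ is $V(\varphi)$. The \emph{length} of a formula is its number of symbols, its \emph{size} is its number of distinct subformulas, and its \emph{depth} is the nesting depth of its connectives. A lower bound on size is also one on length.

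A \emph{disjunctive program} is a set of rules whose bodies are conjunctions of literals and whose heads are, possibly empty, disjunctions of atoms. A \emph{choice rule} is a formula $a\lor\neg a$.

\subsection{Equilibrium Logic}
An $\HT$-interpretation is a pair $\M=\langle H,T\rangle$ of sets of atoms with $H\subseteq T$. It is \emph{total} if $H=T$. It gives an atom the value $2$ if the atom is in $H$, $1$ if it is in $T\smallsetminus H$, and $0$ otherwise. Conjunction is minimum and disjunction is maximum. The value $\M(\varphi\to\psi)$ is $2$ if $\M(\varphi)\le\M(\psi)$ and is $\M(\psi)$ otherwise. We call $\M$ a model of $\varphi$ if $\M(\varphi)=2$. The value $\M(\varphi)$ is non-zero just when $T$ satisfies $\varphi$ classically.

A total model $\langle T,T\rangle$ of $\Pi$ is an \emph{equilibrium model}, and $T$ is an \emph{answer set}, if no $\langle H,T\rangle$ with $H\subsetneq T$ is a model of $\Pi$~\cite{Pe06}. We write $E(\Pi)$ for the collection of answer sets and $E(\Pi)|_V$ for $\{T\cap V: T\in E(\Pi)\}$. A theory is \emph{coherent} if it has an answer set. We use the closed world entailment of \cite{GPV10}. For coherent $\Pi$, $\Pi\infest\varphi$ means that $\varphi$ holds in all equilibrium models of $\Pi$. For incoherent $\Pi$ it means that $\varphi$ holds in all models.

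\subsection{Uniform Interpolants}\label{sec:ui}
\begin{definition}
Let $\Pi$ be coherent and $V\subseteq V(\Pi)$. A formula $\Gamma$ over $V$ is a \emph{uniform interpolant} for $(\Pi,V)$ if $\Pi\infest\Gamma$ and, for all $\varphi$ over $V$, $\Pi\infest\varphi$ implies $\Gamma\infest\varphi$. It is \emph{exact} if the converse implication holds as well.
\end{definition}

\begin{lemma}\label{lem:ui}
A uniform interpolant satisfies $\emptyset\ne E(\Gamma)\subseteq E(\Pi)|_V$. A formula $\Gamma$ over $V$ is an exact interpolant if and only if $E(\Gamma)=E(\Pi)|_V$.
\end{lemma}
\begin{zproof}
For $T\subseteq V$ let $\delta_T$ be the conjunction of the literals over $V$ that are true in $T$. As in \cite{GPV10}, let $\delta$ be the disjunction of the $\delta_T$ with $T\in E(\Pi)|_V$. A uniform interpolant has $\Gamma\infest\delta$, and it has a model because $\Pi\infest\Gamma$. If it were incoherent, all its models over $V$ would satisfy $\delta$. They would then be total and hence in equilibrium, which is absurd. So $\Gamma$ is coherent and $\Gamma\infest\delta$ gives the inclusion. If $\Gamma$ is exact, the queries $\neg\delta_T$ give equality. Conversely, equality clearly implies exactness.
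\end{zproof}

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then the whole polynomial hierarchy has polynomial-size circuits, and $E(\Pi)|_V$ is defined classically by some $\varphi$ of polynomial size. In that case $\theta\land\varphi$ is a small exact interpolant. We therefore consider the following two requirements.

A \emph{symmetry} of $(\Pi,V)$ is a permutation of $V(\Pi)$ that maps $\Pi$ to itself and $V$ to itself. An interpolant is \emph{symmetric} if every symmetry maps it to itself. A method $f$ that commutes with renamings, in the sense that $f(\pi\Pi,\pi V)=\pi f(\Pi,V)$ for all permutations $\pi$ of the atoms, produces only symmetric interpolants. Examples are the formula $\delta$ above and the algorithm of Eiter and Wang~\cite{EW08} used in \cite{GPV10}.

We say that $\Gamma$ is \emph{exact under facts} if $E(\Gamma\cup D)=E(\Pi\cup D)|_V$ for all $D\subseteq V$. This is what one needs when $\Pi$ encodes a problem and $D$ is an instance of it. A program with this property, possibly with negation in heads, always exists~\cite{GJKLW19}.

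\section{Forgetting One Atom in Disjunctive Programs}\label{sec:disj}

Let $\Pi$ be a disjunctive program and $V=V(\Pi)\smallsetminus\{a\}$. Form $\Pi^\circ$ by dropping the rules with $a$ or $\neg a$ in the body and deleting $a$ from the remaining heads.

\begin{proposition}\label{prop:disj}
The formula
\[
\Gamma=\Pi[\bot]\lor\bigl(\neg\Pi^\circ\land(\Pi[\top]\lor\Pi[\theta])\bigr)
\]
is symmetric and exact under facts. It has bounded depth, and its size is linear in the length of $\Pi$.
\end{proposition}
\begin{zproof}
Only exactness needs an argument. Let $T\subseteq V$ and $T^+=T\cup\{a\}$. If $T^+$ satisfies $\Pi$, then $\langle T,T^+\rangle$ is a model of $\Pi$ just when $T$ satisfies $\Pi^\circ$.

Case (i): $T$ satisfies $\Pi^\circ$. Then $T^+\notin E(\Pi)$, and $\Gamma$ agrees with $\Pi$ on every $\langle H,T\rangle$. So $T\in E(\Gamma)$ iff $T\in E(\Pi)$.

Case (ii): $T$ does not satisfy $\Pi^\circ$. Then neither $\langle T,T\rangle$ nor $\langle T,T^+\rangle$ is a model of $\Pi$, and $\Gamma$ agrees with $\Pi[\top]\lor\Pi[\theta]$ on every $\langle H,T\rangle$. The value of $\theta$ is $2$ for $H=T$ and $1$ for $H\subsetneq T$. So $T$ satisfies $\Gamma$ iff $T^+$ satisfies $\Pi$. For $H\subsetneq T$, $\langle H,T\rangle$ is a model of $\Gamma$ iff $\langle H\cup\{a\},T^+\rangle$ or $\langle H,T^+\rangle$ is a model of $\Pi$. Hence $T\in E(\Gamma)$ iff $T^+\in E(\Pi)$.

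Adding facts $D$ only restricts both sides to interpretations with $D\subseteq H$.
\end{zproof}

Here a classical test tells us which of $T$ and $T^+$ can be an answer set, so one witness is enough. We now describe programs in which several are needed. They use the saturation technique of Eiter and Gottlob~\cite{EG95}.

Fix disjoint sets of \emph{memory} atoms $\Mem$ and of \emph{guard} atoms. A \emph{system} is a set of triples $(p,J,J')$ with $p$ a guard and $J,J'\subseteq\Mem$. Under a set $D$ of guards, a \emph{solution} is a set $S\subseteq\Mem$ for which no triple has $p\in D$, $J\subseteq S$ and $J'\cap S=\emptyset$. The \emph{saturation program} $\Sigma$ of $m=2^j$ systems has the rules
\begin{gather*}
\neg s\to\bot,\qquad\qquad s\to x\quad(x\in\Mem),\\
\beta_\ell\land p\land\textstyle\bigwedge J\ \to\ s\lor\bigvee J'\qquad((p,J,J')\text{ in system }\ell),
\end{gather*}
together with a \emph{selector}. Unless we say otherwise, the selector consists of the choice rules for $a_1,\dots,a_j$, and $\beta_1,\dots,\beta_m$ are the complete conjunctions of literals over these atoms. For $m=2$ we also use the \emph{disjunctive selector} $a_1\lor a_2$, with $\beta_\ell=a_\ell$. From now on $V$ consists of the guards, the memory atoms and $s$, and we write $T_D=D\cup\Mem\cup\{s\}$.

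\begin{lemma}\label{lem:sat}
Let $\Delta$ be a disjunctive program over the guards. With either selector, $E(\Sigma\cup\Delta)|_V$ consists of the sets $T_D$ such that $D\in E(\Delta)$ and at least one system has no solution under $D$.
\end{lemma}
\begin{zproof}
Guards and selector atoms occur in no head of the displayed rules. By splitting~\cite{Fe05} we may fix an answer set $D$ of $\Delta$ and one of the selector. The latter makes exactly one $\beta_\ell$ true, and each $\ell$ arises. The first two kinds of rule leave $T_D$ as the only candidate. A smaller here-world must omit $s$, and it gives a model just when its memory atoms form a solution of system $\ell$.
\end{zproof}

\section{Symmetric Interpolants}\label{sec:sym}

In this section formulas may also contain \emph{cardinality aggregates}. By this we mean any connective that applies to a finite multiset of formulas and whose value depends only on how many of them take each of the three values.

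The plan is to superimpose $m$ parity problems, in the manner of Cai, F\"urer and Immerman~\cite{CFI92}, on one set of memory atoms. A here-world will be able to record a solution of any one of them. In doing so it leaves so much symmetry that a small symmetric formula cannot detect the parity of the others.

\subsection{The Programs}
Let $\uu_1,\dots,\uu_m$ be the unit vectors of $\F^m$.

\begin{lemma}\label{lem:gadget}
For every $m\ge1$ there are a finite set $\Omega$ with $|\Omega|\ge5$, a group $K$ of even permutations of $\Omega$ and a surjective homomorphism $\chi\colon K\to\F^m$ with the following property. Some subsets of $\Omega$ can be given a \emph{level} in $\{1,\dots,m\}$ and a \emph{bit} in $\F$, with all $2m$ combinations occurring, so that:
\begin{enumerate}
\item[(a)] if $S$ has level $i$ and bit $c$, and $\tau\in K$, then $\tau S$ has level $i$ and bit $c+\chi_i(\tau)$;
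\item[(b)] if $S\subseteq\Omega$ does not have level $i$, then $\tau S=S$ for some $\tau\in K$ with $\chi(\tau)=\uu_i$.
\end{enumerate}
For $m=2$ we can also have an involution $\pi$ of $\Omega$ that exchanges the levels, preserves bits and normalises $K$, with $\chi_i(\pi\tau\pi)=\chi_{3-i}(\tau)$.
\end{lemma}
\begin{zproof}
We first ignore evenness and the bound on $|\Omega|$. We use induction on $m$ and maintain that $\emptyset$ has no level, which by (b) makes $\chi$ surjective. For $m=0$ take one point and the trivial group.

Given $\Omega,K,\chi$ for $m$, number the $K$-orbits of subsets of $\Omega$ by $1,\dots,q$. Note that $q\ge2$. The wreath product of $K$ by the symmetric group acts on $\Omega\times\{1,\dots,q\}$ by
\[
(\tau_1,\dots,\tau_q;\sigma)(\omega,r)=(\tau_r\omega,\sigma r).
\]
Map this element to $\sum_r\chi(\tau_r)$, followed by the parity of $\sigma$ as coordinate $m+1$. A subset is a sequence of slices $(S_1,\dots,S_q)$. It has level $i\le m$ if all slices do, and then its bit is the sum of theirs. It has level $m+1$ if the slices lie in distinct orbits. Their orbit numbers then form a permutation, whose parity is the bit. In this last case one slice is empty, so no set receives two levels. The empty set receives none, all combinations occur, and (a) is immediate.

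For (b) with $i\le m$, some slice does not have level $i$, and we apply (b) in that slice alone. For $i=m+1$ we have $S_{r'}=\tau S_r$ for some $r\ne r'$ and $\tau\in K$. Take the transposition $\sigma=(r\,r')$, with $\tau_r=\tau$, $\tau_{r'}=\tau^{-1}$ and the identity elsewhere. This completes the induction.

To obtain $\pi$ for $m=2$, let $K\times K$ act on two copies of $\Omega$ and let $\pi$ exchange the copies. Put $\chi_i(\tau,\tau')=\chi_i(\tau)+\chi_{3-i}(\tau')$. A pair $(S,S')$ has level $i$ if $S$ has level $i$ and $S'$ has level $3-i$, and its bit is the sum of theirs. Both (a) and (b) are inherited.

Finally add three new points, which are ignored by levels, bits and $\chi$ and are fixed by $\pi$. Allow them to be permuted freely, and keep only the even elements of the resulting group. Any set $S$ is fixed by some transposition of the new points, so (b) survives.
\end{zproof}

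Let $d=258$. For infinitely many $n$ there is a connected $d$-regular graph $(\Nod,\Edg)$ on $n$ vertices whose second eigenvalue is at most $2\sqrt{257}<d/8$~\cite{LPS88}. At least $\frac78d\,|U|(1-|U|/n)$ edges leave any vertex set $U$~\cite{AM85}. Consequently
\begin{equation}\label{eq:sparse}
\text{a set $U$ of at most $n/8$ vertices spans at most $d|U|/8$ edges.}
\end{equation}
Fix such a graph and a vertex $v_0$, and write $\Edg(v)$ for the set of edges at $v$. Let $m=2^j$, take $\Omega,K,\chi$ from Lemma~\ref{lem:gadget}, and let $A$ be the alternating group on $\Omega$. Put $G=A^{\Edg}$, with factors $A_e$.

The memory atoms are $x_{e,\omega}$ for $e\in\Edg$ and $\omega\in\Omega$. Thus a subset of $\Mem$ is a family $(S_e)$ of subsets of $\Omega$. Let $\Mem_v$ consist of the memory atoms on the edges at $v$. For $b\in\F^m$ put
\[
p_v(b)=\Bigl\{\tau\in K^{\Edg(v)}:\ \sum_{e\in\Edg(v)}\chi(\tau_e)=b\Bigr\},\qquad K_v=p_v(0).
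\]
The guards at $v$ are the left cosets of $K_v$ in $A^{\Edg(v)}$, and each $p_v(b)$ is one of them. The group $G$ acts on memory atoms by $gx_{e,\omega}=x_{e,g_e\omega}$ and on guards by left multiplication. It fixes all other atoms.

Guards $gK_u$ and $g'K_v$ at the two ends of an edge $e$ \emph{clash} if $g_eK\ne g'_eK$. Distinct guards at the same vertex also clash. Let $\Delta$ contain the disjunction of the guards at each vertex, and the rule $p\land p'\to\bot$ for each clashing pair. We call its answer sets \emph{instances}. They consist of one guard for each vertex, without clashes.

Every $b\colon\Nod\to\F^m$ gives an instance $I_b=\{p_v(b_v):v\in\Nod\}$. Every instance has the form $gI_b$: choose $g_e$ in the coset of $K$ on which the two ends of $e$ agree. We define the \emph{charge} of $gI_b$ to be $\sum_vb_v$. An element $\tau\in K$ applied at an edge adds $\chi(\tau)$ to $b$ at both ends, and $gI_b=I_{b'}$ forces $g\in K^{\Edg}$. So the charge is well defined. As the graph is connected and $\chi$ is onto, the instances of a given charge form one $G$-orbit.

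It remains to give the $m$ systems. Let $R_{v,\ell}$ be the set of families $(S_e)_{e\in\Edg(v)}$ that have a common level $i$ and whose bits sum to $1$ if $v=v_0$ and $i\ne\ell$, and to $0$ otherwise. By (a), $R_{v,\ell}$ is invariant under $K_v$. So we may put $R_\ell(gK_v)=gR_{v,\ell}$. System $\ell$ has the triple $(p,J,\Mem_v\smallsetminus J)$ for every vertex $v$, guard $p$ at $v$, and $J\subseteq\Mem_v$ with $J\notin R_\ell(p)$.

Let $\Pi^j_n$ be the saturation program of these systems together with $\Delta$. For $m=2$, let $\Pi^\lor_n$ be the version with the disjunctive selector. For fixed $j$ these programs have length $O(n)$, and $G$ acts on them by symmetries.

\begin{lemma}\label{lem:family}
The answer sets of $\Pi^j_n$ and $\Pi_n^\lor$, restricted to $V$, are the sets $T_I$ such that $I$ is an instance whose charge is a unit vector.
\end{lemma}
\begin{zproof}
By symmetry it suffices to consider $I_b$, of charge $z$. Since the graph is connected, all sets $S_e$ in a solution of system $\ell$ have the same level $i$. Their bits must sum at each vertex $v$ to the $i$th coordinate of $b_v$, with $1$ added at $v_0$ if $i\ne\ell$. On a connected graph such equations are solvable iff their right-hand sides sum to $0$. Here this says that $z$ and $\uu_\ell$ differ in coordinate $i$. So system $\ell$ has no solution iff $z=\uu_\ell$, and Lemma~\ref{lem:sat} applies.
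\end{zproof}

\subsection{The Lower Bound}
We need one fact about the group and one about the graph.

\begin{lemma}\label{lem:support}
A subgroup $L$ of $G$ of index at most $2^w$ contains $A_e$ for all but at most $2w$ edges $e$.
\end{lemma}
\begin{zproof}
Order the edges. Take the elements of $L$ that are trivial before $e$, and let $L_e$ be their projection to $e$. Since $|L|=\prod_e|L_e|$, we have $L_e=A$ with at most $w$ exceptions. The same holds for the reverse order. Suppose $e$ is exceptional for neither order, and let $y,y'\in A$. Then $L$ has an element equal to $y$ at $e$ and trivial before $e$, and one equal to $y'$ at $e$ and trivial after $e$. Their commutator is $[y,y']$ at $e$ and trivial elsewhere. Commutators generate $A$, because $|\Omega|\ge5$.
\end{zproof}

\begin{lemma}\label{lem:haven}
Let $F\subseteq\Edg$ contain at least half of the edges. To each $X\subseteq\Edg$ with $|X|\le n$ one can assign a component $C(X)$ of $(\Nod,F\smallsetminus X)$, with at least two vertices, so that $X\subseteq X'$ implies $C(X')\subseteq C(X)$.
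\end{lemma}
\begin{zproof}
It suffices to find a set $W$ of more than $n/8$ vertices such that, for each $X$, some component contains more than half of $W$. We then take that component as $C(X)$.

Suppose there is no such $W$. Then by deleting at most $n$ edges we can break any set of more than $n/8$ vertices into pieces of at most half its size. Do this to $\Nod$. Next do it to the at most three components with more than $n/4$ vertices, and then to the at most seven with more than $n/8$. By (\ref{eq:sparse}), $|F|\le11n+dn/8<dn/4$, a contradiction.
\end{zproof}

Write $1_v\in\F^{\Nod}$ for the characteristic vector of a vertex $v$.

\begin{lemma}\label{lem:twist}
Let $G$ act on a set of atoms, and let $\Gamma$ be a $G$-invariant formula of size less than $2^{n/4}$. Let $F$ contain at least half of the edges. Let $\M_c$, for $c\in\F^{\Nod}$, be interpretations such that
\begin{enumerate}
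\item[(i)] the value of each atom in $\M_c$ depends on at most one coordinate of $c$;
\item[(ii)] for each $e=uv\in F$ there is $\tau_e\in A_e$ with $\tau_e\M_c=\M_{c+1_u+1_v}$ for all $c$.
\end{enumerate}
Then $\M_0(\Gamma)=\M_{1_v}(\Gamma)$ for some vertex $v$.
\end{lemma}
\begin{zproof}
For a subformula $\varphi$ of $\Gamma$, let $X(\varphi)$ be the set of edges $e$ such that $A_e$ does not fix $\varphi$. The orbit of $\varphi$ consists of subformulas of $\Gamma$, so $|X(\varphi)|\le n/2$ by Lemma~\ref{lem:support}. Since each $A_e$ is normal in $G$, we have $X(g\varphi)=X(\varphi)$. We show by induction on $\varphi$ that
\[
\M_0(\varphi)=\M_{1_v}(\varphi)\qquad\text{for all }v\in C(X(\varphi)).
\]
Write $X=X(\varphi)$.

Let $\varphi$ be an atom. We may assume that its value depends on coordinate $v$ and on no other. Take an edge $e=uv$ in $F\smallsetminus X$. Since $\tau_e$ fixes $\varphi$, we get $\M_0(\varphi)=\M_{1_u+1_v}(\varphi)=\M_{1_v}(\varphi)$.

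If $\varphi$ is $\psi\to\psi'$, then $X(\psi)$ and $X(\psi')$ are contained in $X$. So the induction hypothesis applies to both at $v$.

Let $\varphi$ be a conjunction, disjunction or aggregate of $\Phi$. For each $Y$ that occurs as $X(\psi)$ with $\psi\in\Phi$, let $\Phi_Y$ consist of the members with $X(\psi)=Y$. Choose $v'\in C(X\cup Y)\subseteq C(X)\cap C(Y)$, and let $g$ be the product of the $\tau_e$ along a path from $v$ to $v'$ in $F\smallsetminus X$. Then $g\M_{1_v}=\M_{1_{v'}}$. Also $g$ fixes $\varphi$, and so it permutes $\Phi_Y$. For $\psi\in\Phi_Y$ the induction hypothesis gives
\[
\M_0(\psi)=\M_{1_{v'}}(\psi)=\M_{1_v}(g^{-1}\psi).
\]
Hence each value is taken equally often on $\Phi_Y$ by $\M_0$ and by $\M_{1_v}$. Summing over $Y$ gives the claim.
\end{zproof}

We can now describe what a small symmetric formula is able to say about the charge. A \emph{subcube} of $\F^m$ is a set obtained by fixing some of the coordinates.

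\begin{proposition}\label{prop:cube}
Let $\Gamma$ be $G$-invariant and of size less than $2^{n/4}$, and let $U$ be a set of atoms outside $V$. The set $B_U$ of charges of the instances $I$ with $T_I\cup U\in E(\Gamma)$ is empty or a subcube.
\end{proposition}
\begin{zproof}
Write $T_b$ for $T_{I_b}\cup U$. By invariance, instances of equal charge behave alike.

Let $\langle H,T_b\rangle$ be a model of $\Gamma$, of charge $z$, and let $(S_e)$ be the memory part of $H$. Call $i$ \emph{free} if at most half of the $S_e$ have level $i$. At most one index is not free. Given a free $i$, obtain $\M_c$ from $\langle H,T_b\rangle$ by replacing each $p_v(b_v)$ with $p_v(b_v+c_v\uu_i)$ in both worlds. Let $F$ be the set of edges $e$ such that $S_e$ does not have level $i$, and take $\tau_e$ from Lemma~\ref{lem:gadget}(b). The hypotheses of Lemma~\ref{lem:twist} hold. So $\Gamma$ has a model $\langle H',T_{b'}\rangle$ of charge $z+\uu_i$ with the same sets $S_e$, and this model is total iff $\langle H,T_b\rangle$ is.

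Suppose $B_U\ne\emptyset$, so that some $\langle T_b,T_b\rangle$ is a model. Here every $S_e$ is $\Omega$. This set is fixed by $K$ and so has no level, by (a). All indices are therefore free, and by iteration every $\langle T_b,T_b\rangle$ is a model.

Now let $z\notin B_U$. Then there is a non-total model $\langle H,T_b\rangle$ of charge $z$. Choose $i$ so that all other indices are free for it. By iteration, no $z'$ with $z'_i=z_i$ belongs to $B_U$. Thus the complement of $B_U$ is a union of half-cubes, and $B_U$ is a subcube.
\end{zproof}

\begin{theorem}[Symmetric interpolants]\label{th:sym}
Let $j\ge1$. Suppose that $\Gamma$ has fewer than $j$ atoms outside $V$, that $E(\Gamma)|_V=E(\Pi^j_n)|_V$, and that $\Gamma$ is fixed by every symmetry of $(\Pi^j_n,V)$ that moves only atoms of $V$. Then $\Gamma$ has size at least $2^{n/4}$.

In particular, $\Pi^1_n$ is a disjunctive program of length $O(n)$ plus the rule $a_1\lor\neg a_1$, and every symmetric exact interpolant that omits just $a_1$ has size at least $2^{n/4}$.
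\end{theorem}
\begin{zproof}
Otherwise, by Lemma~\ref{lem:family} and Proposition~\ref{prop:cube}, the set of the $2^j$ unit vectors is a union of at most $2^{j-1}$ subcubes. But a subcube that contains two unit vectors also contains $0$.
\end{zproof}

An interpolant that need not be exact may discard answer sets. A symmetric one can only discard whole orbits, and we can arrange that there is just one orbit.

\begin{theorem}[Two atoms]\label{th:weak}
For the disjunctive program $\Pi^\lor_n$, of length $O(n)$, every symmetric uniform interpolant that omits just $a_1$ and $a_2$ has size at least $2^{n/4}$.
\end{theorem}
\begin{zproof}
Take $\pi$ from Lemma~\ref{lem:gadget}, acting on all edges at once. Let $\hat\pi$ exchange $a_1$ and $a_2$, send $x_{e,\omega}$ to $x_{e,\pi\omega}$, and send $gK_v$ to $\pi g\pi K_v$. Since $\pi$ normalises $K$ and $K_v$, the map $\hat\pi$ is well defined and preserves clashes. From $\pi R_{v,\ell}=R_{v,3-\ell}$ we get $R_{3-\ell}(\hat\pi p)=\pi R_\ell(p)$. So $\hat\pi$ is a symmetry of $(\Pi^\lor_n,V)$, and it exchanges the charges $\uu_1$ and $\uu_2$.

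The symmetries are therefore transitive on $E(\Pi^\lor_n)|_V$. By Lemma~\ref{lem:ui}, every symmetric uniform interpolant is exact. As $\{\uu_1,\uu_2\}$ is not a subcube, Proposition~\ref{prop:cube} gives the bound.
\end{zproof}

Symmetry is essential for these particular programs. Once representatives of the cosets of $K$ have been chosen, the charge is a sum over the vertices and has a small, asymmetric definition. The next section uses a different argument, which assumes no symmetry.

\section{Interpolants of Bounded Depth}\label{sec:depth}

We now show that, for formulas of bounded depth in the presence of facts, the here-world is too small to hold two witnesses. The proof is a direct product version of the method of Rossman~\cite{Ro08}, in the hypergraph form due to Amano~\cite{Am10}.

Fix $j\ge1$ and put $m=2^j$ and $\varepsilon=1/(64m)$. In this section $d$ is an integer with $\varepsilon^{1/d}\ge7/8$, and so depends only on $j$. Let $k$ be large enough that $t=\binom kd\ge1/\varepsilon$, and let $N$ be a power of two. In all estimates $N$ tends to infinity while the other parameters stay fixed.

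Take $k\log_2N$ memory atoms, so that the subsets of $\Mem$ are the tuples $y\in\{1,\dots,N\}^k$ written in binary. A \emph{cell} is an assignment of values to $d$ of the $k$ positions. For each $\ell\le m$ and each cell $w$, system $\ell$ has a guard $q_{\ell,w}$ and one triple, which excludes the tuples extending $w$. Let $\Sigma^j_{k,N}$ be the saturation program. Whatever $k$ is, its length is at most $N^{d+1}$ for large $N$.

Call a set $Y$ of inputs of a Boolean function $f$ \emph{sensitive} at an assignment $\xi$ if $f$ depends on every input in $Y$ after those outside $Y$ are fixed as in $\xi$.

\begin{lemma}\label{lem:sens}
Fix positive integers $b,r$ and $\delta>0$, and put $p=N^{-\delta}$. Let $f$ be computed by an unbounded fan-in circuit over $\land,\lor,\neg$ of bounded depth and of size polynomial in $N$. Let the bits of $\xi$ be independently $1$ with probability $p$. Then, except with probability $O(N^{-r})$, $f$ has at most $Np^{-2b}$ sensitive sets of size at most $b$ at $\xi$.
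\end{lemma}
\begin{zproof}
We use the following standard consequence of the switching lemma~\cite{Ha86}. Suppose each input of such a circuit is independently left free with probability $N^{-\delta}$ and is otherwise given a uniform bit. For every $C$ there is a constant $C'$, depending only on $C$, $\delta$ and the bounds on depth and size, such that the restricted function depends on more than $C'$ inputs with probability $O(N^{-C})$. So every fixed moment of the number of inputs on which it depends is bounded.

Generate $\xi$ by \emph{opening} each input with probability $2p$, and giving the open inputs uniform bits and the others $0$. Then \emph{star} each open input with probability $p$. Let $\rho$ be the number of inputs on which $f$ depends after the unstarred ones are fixed as in $\xi$. Conditioning on the set of open inputs and using the fact above, we get $\mathbb{E}[(\rho+1)^{br}]=O(1)$.

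Given $\xi$, the inputs are starred independently, each with probability at least $p^2$. If a sensitive set is entirely starred, all its members are among those $\rho$ inputs. Let $Z$ be the number of sensitive sets of size at most $b$. Counting the $r$-tuples of such sets that are entirely starred gives
\[
p^{2br}\,\mathbb{E}[Z^r]\le\mathbb{E}[(\rho+1)^{br}]=O(1).
\]
Markov's inequality completes the proof.
\end{zproof}

\begin{theorem}[Bounded depth]\label{th:depth}
Fix $h$ and $c$, let $k>8c+8$ be as above, and let $N$ be sufficiently large. Suppose that $\Gamma$ has no aggregates, has depth at most $h$ and has fewer than $j$ atoms outside $V$, and that
\[
E(\Gamma\cup D)|_V=E(\Sigma^j_{k,N}\cup D)|_V\qquad\text{for all sets $D$ of guards.}
\]
Then $\Gamma$ has size greater than $N^c$.

In particular, at no fixed depth is there a polynomial bound on interpolants that are exact under facts and omit the atom $a$ from a disjunctive program plus the rule $a\lor\neg a$.
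\end{theorem}
\begin{zproof}
Suppose that the size is at most $N^c$. Describe $D$ by Boolean inputs, one for each guard, with value $1$ when the guard is \emph{not} in $D$. Let $W_\ell(y)$ be the set of the $t$ inputs of system $\ell$ whose cells are extended by $y$. Then $y$ solves system $\ell$ iff all inputs in $W_\ell(y)$ are $1$.

\emph{Step 1: circuits.} By Lemma~\ref{lem:sat}, all $m$ systems are solvable iff, for each of the at most $m/2$ sets $U\subseteq V(\Gamma)\smallsetminus V$, the set $T=T_D\cup U$ is not an answer set of $\Gamma\cup D$. For a given $U$ this means that $\langle T,T\rangle$ is not a model of $\Gamma$, or that $\langle H\cup D,T\rangle$ is a model for one of the $O(N^k)$ sets $H\subsetneq\Mem\cup\{s\}\cup U$. Each of these alternatives is computed from the inputs by a circuit of bounded depth, with a bounded number of gates per subformula.

Now distribute the conjunction over $U$. The joint solvability of the systems becomes a disjunction of $O(N^{km/2})$ circuits of bounded depth, each with $O(N^{2c})$ wires. Replace their gates by binary trees. Each circuit then has at most $N^{2c+1}$ gates, of fan-in at most two. The function computed at any gate still has a circuit of bounded depth and polynomial size.

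\emph{Step 2: planted solutions.} Draw $\xi$ with $p=N^{-2k/t}$. For $\bar y=(y_1,\dots,y_m)$, obtain $\xi[\bar y]$ from $\xi$ by setting all inputs in the sets $W_\ell(y_\ell)$ to $1$. Call $\bar y$ \emph{isolated} if, under $\xi[\bar y]$, each $y_\ell$ is the only solution of its system.

A tuple that agrees with $y_\ell$ in exactly $i<k$ positions shares $\binom id\le ti/k$ cells with it. So it is a solution with probability at most $N^{-2(k-i)}$. There are at most $2^kN^{k-i}$ such tuples, and hence each $\bar y$ is isolated with probability $1-O(1/N)$. It follows that, with probability $1-o(1)$, at least $N^{km}/2$ of the $\bar y$ are isolated.

Consider the functions computed at the gates of our circuits, after up to $m$ sets $W_\ell(y)$ have been set to $1$. There are polynomially many of them. Apply Lemma~\ref{lem:sens} with $b=\lfloor t/32\rfloor$ and $r$ large. With probability $1-o(1)$, each of these functions has at most $N^{1+k/8}$ sensitive sets of size at most $t/32$. Fix a $\xi$ with both properties.

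\emph{Step 3: counting.} Fix one circuit, and an isolated $\bar y$ such that the circuit accepts $\xi[\bar y]$. We specify the components of $\bar y$ one at a time. Set to $1$ the inputs in $W_\ell(y_\ell)$ for the components already specified. Leave free those for the other components, and fix all remaining inputs as in $\xi$.

The output depends on every free input. Indeed it is $1$ when all of them are $1$, and changing any one to $0$ leaves a system without a solution, so that the circuit must reject. Take a lowest gate that depends on more than $\varepsilon t$ free inputs of some $W_\ell(y_\ell)$. It is not an input gate, since $\varepsilon t\ge1$. As its fan-in is at most two, the set $Y$ of all free inputs on which it depends has size at most $2m\varepsilon t=t/32$. The gate ignores the other free inputs. So $Y$ is sensitive at $\xi$ for the function of this gate with the specified components set to $1$.

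Any $i$ positions carry $\binom id\le t(i/k)^d$ cells of $y_\ell$. Therefore the cells in $Y\cap W_\ell(y_\ell)$ cover at least $\varepsilon^{1/d}k\ge7k/8$ positions, and they reveal $y_\ell$ there. Thus $y_\ell$ is specified by $\ell$, the gate, the set $Y$ and at most $k/8$ further values. The number of possibilities is at most
\[
m\cdot N^{2c+1}\cdot N^{1+k/8}\cdot N^{k/8}.
\]
After $m$ rounds we see that one circuit accepts $\xi[\bar y]$ for only $O(N^{m(2c+2+k/4)})$ isolated $\bar y$. Every $\xi[\bar y]$ is accepted by some circuit, so
\[
N^{km}/2=O\bigl(N^{m(2c+2+3k/4)}\bigr).
\]
This contradicts $k>8c+8$. The last sentence of the theorem is the case $j=1$, since $d$ does not depend on $c$ or $k$.
\end{zproof}

By Lemma~\ref{lem:sat}, the case $j=1$ applies equally to the elimination of two atoms from an ordinary disjunctive program. So in both of our settings, Proposition~\ref{prop:disj} extends neither to a choice rule nor to a second atom.

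\subsection{Non-ground encodings}

An \emph{input} for a first-order sentence consists of a finite domain and a set of facts for its input predicates. The answer sets on that input are those of the facts together with the grounding of the sentence, in which quantifiers become conjunctions and disjunctions over the domain. A \emph{built-in} predicate denotes a fixed relation on each finite domain, such as an order or the graph of an arithmetic operation.

Let the input predicates $\mathit{var},\mathit{pos},\mathit{neg},\mathit{cl}_1,\mathit{cl}_2$ describe two sets of clauses over a common set of variables. Put $\beta_1=a$ and $\beta_2=\neg a$. Let $\alpha$ be the conjunction of
\[
a\lor\neg a,\qquad\neg\neg s,\qquad\forall x\,(s\land\mathit{var}(x)\to\mathit{val}(x))
\]
and, for $\ell=1,2$,
\[
\forall w\,\bigl(\beta_\ell\land\mathit{cl}_\ell(w)\land\forall x(\mathit{neg}(w,x)\to\mathit{val}(x))\ \to\ s\lor\exists x(\mathit{pos}(w,x)\land\mathit{val}(x))\bigr).
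\]
This is the non-ground form of the saturation program. Up to $a$, it has one answer set if at least one of the two clause sets is unsatisfiable, and it has none otherwise.

\begin{corollary}\label{cor:fo}
No first-order sentence $\gamma$ in the predicates of $\alpha$ other than $a$ has, on every finite input, the answer sets of $\alpha$ with $a$ deleted. This remains true if $\gamma$ may use either (i) arbitrary built-in predicates, or (ii) cardinality aggregates, with equality as the only built-in predicate.
\end{corollary}
\begin{zproof}
(i) Take as domain the memory atoms and the cells of $\Sigma^1_{k,N}$. Fix $\mathit{var}$, $\mathit{pos}$ and $\mathit{neg}$ so that each cell is the clause excluding it, and let $\mathit{cl}_\ell(w)$ play the part of $q_{\ell,w}$. Ground $\gamma$. Replace the fixed facts and the true built-in atoms by $\top$, and all other atoms with no counterpart in $V$ by $\bot$. The result is exact for all sets of guards. It has bounded depth and size $O(N^{dr})$, where $r$ is the number of variables of $\gamma$. Since $dr$ does not depend on $k$, this contradicts Theorem~\ref{th:depth}.

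(ii) Use the graph and the memory atoms of Section~\ref{sec:sym}, with $m=2$. For each vertex $v$ and $J\subseteq\Mem_v$, add to the domain a clause $(v,J)$ that excludes the local pattern $J$. Given $b\colon\Nod\to\F^2$, put $(v,J)$ in the $i$th clause set unless the sets in $J$ all have level $i$ and their bits sum to the $i$th coordinate of $b_v$. Call the resulting facts $D_b$. The $i$th clause set is satisfiable iff the $i$th coordinate of $\sum_vb_v$ is $0$.

The group $G$ permutes the domain, so the grounding of $\gamma$ is $G$-invariant. Its size is polynomial in $n$. For $b=0$ there is no answer set. So the candidate $T$, consisting of $D_0$, $s$ and the atoms $\mathit{val}(x)$ with $x\in\Mem$, is refuted by some $\langle H,T\rangle$ with $D_0\subseteq H$. This is either a total non-model or a non-total model. Choose an index $i$ that is free for $H$, as in Proposition~\ref{prop:cube}. Obtain $\M_c$ by replacing $D_0$ in both worlds with $D_b$, where $b_v=c_v\uu_i$. For large $n$, Lemma~\ref{lem:twist} shows that some $\M_{1_v}$ refutes the candidate for its own input in the same way. But the $i$th clause set of that input is unsatisfiable.
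\end{zproof}

\section{Literature and Related Work}

Interpolation for equilibrium logic was introduced in \cite{GPV10} and extended to the first-order case in \cite{GPV11}, where complexity is left for later work. Wang, Wang and Zhang~\cite{WWZ13} obtained exact interpolants for arbitrary propositional theories. In the literature on forgetting, surveyed in \cite{GKL23,JKK25}, exactness is called consequence persistence. Exactness under facts is the uniform persistence of \cite{GJKLW19}. These works prove that interpolants exist. Corollary~\ref{cor:fo} shows that the existence theorem of \cite{GJKLW19} has no first-order counterpart over finite domains.

Eiter and Wang~\cite{EW08} study the complexity of their operator, which minimises the projected answer sets. That step plays no part in our bounds, because the sets in Lemma~\ref{lem:family} all have the same cardinality. Berthold et al.~\cite{BGKL19} forget a single atom by syntactic rules that can take exponential time, but they aim at correctness under the addition of arbitrary rules. The succinctness theorem of Lifschitz and Razborov~\cite{LR06} compares programs with classical formulas, under a complexity assumption. For monotonic logics, see \cite{Li20} on size after classical forgetting and \cite{BV99,We26} on uniform interpolants in $\HT$. The closest relative of Corollary~\ref{cor:fo} that we know is Otto's theorem~\cite{Ot95} that the number of set quantifiers gives a strict hierarchy in monadic $\Sigma^1_1$. Here the hard property must in addition be a conjunction of two properties that need one set each.

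Our proofs draw on several known ideas. Twisted parity instances are due to Cai, F\"urer and Immerman~\cite{CFI92}. Lemmas~\ref{lem:support} and~\ref{lem:twist} follow the support method of Anderson and Dawar~\cite{AD17} for symmetric circuits, with the bijections of Hella's game~\cite{He96}. Lemma~\ref{lem:haven} constructs an edge version of the havens of \cite{ST93}. Lemma~\ref{lem:gadget} rests on the observation, familiar from distinguishing numbers~\cite{AC96,Ch06}, that two colours cannot break all the symmetry of a large wreath product. Lemma~\ref{lem:sens} is a higher-moment form of Rossman's sensitivity lemma, and the choice of a gate of intermediate sensitivity comes from \cite{Ro08,Am10}. What we add is a way to make several problems compete for one witness, by the levels of Lemma~\ref{lem:gadget} in one setting and by the counting of Theorem~\ref{th:depth} in the other.

\section{Conclusions}
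One atom can be forgotten from a disjunctive program by a formula much like Boole's. With a single choice rule, or with a second atom to forget, exact symmetric interpolants can require exponential size. In the same cases, interpolants of bounded depth that are exact under facts have no polynomial bound. In both settings $j$ auxiliary atoms cannot be replaced by $j-1$ at polynomial cost. Thus negation in the head, which does not affect the existence of uniform interpolants, does affect their size.

We have not settled whether one atom can be forgotten at polynomial cost when the result must be a program, with negation allowed in heads, but need be neither symmetric nor exact under facts. Nor does Corollary~\ref{cor:fo} cover sentences that combine aggregates with a built-in order.

\begin{thebibliography}{99}
\bibitem{AC96} M.~Albertson and K.~Collins. Symmetry breaking in graphs. \emph{Electronic J. Combinatorics} 3, R18, 1996.
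\bibitem{AM85} N.~Alon and V.~Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{J. Combinatorial Theory B} 38, 73--88, 1985.
\bibitem{Am10} K.~Amano. $k$-Subgraph isomorphism on $\mathrm{AC}^0$ circuits. \emph{Computational Complexity} 19, 183--210, 2010.
\bibitem{AD17} M.~Anderson and A.~Dawar. On symmetric circuits and fixed-point logics. \emph{Theory of Computing Systems} 60, 521--551, 2017.
\bibitem{BV99} M.~Baaz and H.~Veith. Interpolation in fuzzy logic. \emph{Archive for Mathematical Logic} 38, 461--489, 1999.
\bibitem{BGKL19} M.~Berthold, R.~Gon\c{c}alves, M.~Knorr and J.~Leite. A syntactic operator for forgetting that satisfies strong persistence. \emph{Theory and Practice of Logic Programming} 19, 1038--1055, 2019.
\bibitem{CFI92} J.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 389--410, 1992.
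\bibitem{Ch06} M.~Chan. The distinguishing number of the direct product and wreath product action. \emph{J. Algebraic Combinatorics} 24, 331--345, 2006.
\bibitem{EG95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15, 289--323, 1995.
\bibitem{EW08} T.~Eiter and K.~Wang. Semantic forgetting in answer set programming. \emph{Artificial Intelligence} 172, 1644--1672, 2008.
\bibitem{Fe05} P.~Ferraris. Answer sets for propositional theories. In \emph{Proc. LPNMR}, 2005.
\bibitem{GPV10} D.~Gabbay, D.~Pearce and A.~Valverde. Interpolation in equilibrium logic and answer set programming: the propositional case. arXiv:1012.3947, 2010.
\bibitem{GPV11} D.~Gabbay, D.~Pearce and A.~Valverde. Interpolable formulas in equilibrium logic and answer set programming. \emph{J. Artificial Intelligence Research} 42, 917--943, 2011.
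\bibitem{GJKLW19} R.~Gon\c{c}alves, T.~Janhunen, M.~Knorr, J.~Leite and S.~Woltran. Forgetting in modular answer set programming. In \emph{Proc. AAAI}, 2019.
\bibitem{GKL23} R.~Gon\c{c}alves, M.~Knorr and J.~Leite. Forgetting in answer set programming -- a survey. \emph{Theory and Practice of Logic Programming} 23, 111--156, 2023.
\bibitem{Ha86} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{Proc. STOC}, 1986.
\bibitem{He96} L.~Hella. Logical hierarchies in PTIME. \emph{Information and Computation} 129, 1--19, 1996.
\bibitem{JKK25} J.~C. Jung, P.~Koopmann and M.~Knorr. Interpolation in knowledge representation. arXiv:2512.08833, 2025.
\bibitem{Li20} P.~Liberatore. The ghosts of forgotten things: a study on size after forgetting. arXiv:2005.04123, 2020.
\bibitem{LR06} V.~Lifschitz and A.~Razborov. Why are there so many loop formulas? \emph{ACM Trans. Computational Logic} 7, 261--268, 2006.
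\bibitem{LPS88} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 261--277, 1988.
\bibitem{Ot95} M.~Otto. A note on the number of monadic quantifiers in monadic $\Sigma^1_1$. \emph{Information Processing Letters} 53, 337--339, 1995.
\bibitem{Pe06} D.~Pearce. Equilibrium logic. \emph{Annals of Mathematics and Artificial Intelligence} 47, 3--41, 2006.
\bibitem{Ro08} B.~Rossman. On the constant-depth complexity of $k$-clique. In \emph{Proc. STOC}, 2008.
\bibitem{ST93} P.~Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combinatorial Theory B} 58, 22--33, 1993.
\bibitem{WWZ13} Y.~Wang, K.~Wang and M.~Zhang. Forgetting for answer set programs revisited. In \emph{Proc. IJCAI}, 2013.
\bibitem{We26} C.~Wernhard. Interpolation in the logic of here and there. arXiv:2612.34236, 2026.
\end{thebibliography}

\end{document}
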